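# Exact Inference in Decohered Born Machines: Tractable Ends and a Hard Middle

Claude

*Autonomous unpublished manuscript*

## Abstract

Decohered Born machines interpolate between Born machines and undirected graphical models, one hidden edge at a time. We ask whether exact inference stays tractable along the way when it is tractable at both ends. The natural test case is the parity-respecting family underlying the planar Ising model, which Pfaffians solve both with no decoherence and with full decoherence. We answer the question for every decoherence pattern on the periodic honeycomb lattice. Let $\kappa$ be the smaller of two numbers: the number of independent cycles that remain coherent, and the number that decoherence destroys. Inference takes time $2^\kappa$ times a polynomial. Conversely, every fixed pattern can count the maximum cuts of arbitrary graphs on $\Omega(\kappa^{1/16})$ vertices through the probability of a single visible bit. No arrangement of decohered edges therefore gives a tractable regime far from both ends. For random decoherence at rate $p$ on $n$ nodes, the hard window extends from $p\approx n^{-1}$ to $p\approx 1-n^{-1/6}$.

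## 1 Introduction

Miller, Roeder and Bradley [1] introduced decohered Born machines (DBMs) as a common generalization of Born machines (BMs) and discrete undirected graphical models (UGMs). A DBM is a tensor network together with a set of hidden edges on which interference is switched off. The empty set gives a BM, and the full set gives a UGM. They close by suggesting that graphical model algorithms might gain from making parts of a model coherent.

This raises a question about cost. Suppose inference is easy in a BM and also easy in the UGM obtained by decohering it. For which decoherence patterns is it easy in the hybrid? On trees with small bond dimension every pattern is harmless, so the question concerns models whose tractability comes from algebra. The standard such graphical model is the planar Ising model [2, 3, 4], and its coherent version is exactly solvable as well.

In this work we show that, on the honeycomb lattice, the cost of these hybrids is governed by one number, computed from the pattern by linear algebra. We give two algorithms, one starting from each end. We then prove that whenever both are slow, the problem is hard. The hardness result holds pattern by pattern: the reduction is handed the decohered edges and may choose only the cores.

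**Related Work** The expressivity of BMs and UGMs is compared in [5]. Hardness for specially designed patterns is to be expected from results on two-layer Ising models [6], random determinants [7], and products of determinantal point processes [8]. Classifications such as [9] fix the local tensors and let the reduction choose the graph. Closer in spirit are results that constrain the structure and vary the weights, for nonplanar lattices [10], graphical models [11], and perfect matchings [12]. These treat a single network with freely chosen weights, and do not distinguish between decoherence patterns on one solvable lattice. Exact methods for matchgate circuits with Pauli noise appear in [13], whereas our networks need not be circuits.

Several of our tools are borrowed. Expanding a few defects into sums of planar networks is standard [14], and our second algorithm is a form of the random-sign identity of [7]. The change of variables in our first algorithm is familiar from the Ashkin–Teller model. Signed crossovers come from matchgate theory [15, 16], and the cycle-packing argument is that of Erdős and Pósa [17].

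## 2 Preliminaries

Throughout, $G=(V,E)$ is the graph formed by the nodes and hidden edges of a tensor network. All bond dimensions are 2, so an assignment of hidden indices is a vector $z\in\mathbb F_2^E$, which we identify with a set of edges. The *cycle space* $\mathcal C(G)$ consists of the sets having even degree at every node. For $w\in\mathbb C^E$ we write $w^z=\prod_{e\in z}w_e$, and we take $0^0=1$. Numerical inputs lie in $\mathbb Q(i)$ and all computations are exact.

We use the exponential time hypothesis (ETH) only through its standard consequence that maximum cut on graphs with $k$ edges cannot be solved in time $2^{o(k)}$ [18].

### 2.1 Decohered Born Machines

Each node $v$ carries a visible variable $X_v$, possibly with only one value, and a core $A^{(v)}$. Let $A_x(z)$ be the product of the core elements selected by visible values $x$ and hidden indices $z$. A *pattern* is a set $D\subseteq E$ of decohered edges, and the other edges are *coherent*. The DBM of [1] assigns to $x$ a probability proportional to

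$$W_D(x)=\sum_{z,z':\ z|_D=z'|_D}A_x(z)\,\overline{A_x(z')}.\tag{1}$$

By *inference* we mean computing the distribution of one visible variable given values, of positive probability, for all the others. This is the operation needed for Gibbs sampling and pseudolikelihood, and it reduces to evaluating (1).

## 3 Parity Machines

A tensor with binary indices is a *parity tensor* if it is supported only on strings of even weight, or only on strings of odd weight.

**Definition 1.** A *parity machine* is a DBM with bond dimension 2 on a graph of maximum degree 3 embedded in the plane or torus, in which each core becomes a parity tensor when its visible value is fixed.

Parity tensors of order at most 3 are matchgate tensors [15]. The Pfaffian method [2, 3] therefore gives the following known result (see [19] for surfaces).

**Fact 1.** *A network of parity tensors on a graph of maximum degree 3, embedded in the plane or torus, can be contracted in polynomial time.*

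For $D=\emptyset$, Equation (1) is the squared modulus of such a contraction. For $D=E$, it is the contraction of the cores $|A^{(v)}|^2$, which are again parity tensors. Both ends are thus tractable, even at large treewidth.

A small example shows what can go wrong between them. A *ring* is a four-cycle with weight $i$ on each edge, one outgoing leg at each node, and even parity at each node. Its value is $1+i^4=2$ when no leg is occupied. It is $i+i^3=0$ for two adjacent legs, and $2i^2=-2$ for two opposite legs or for all four. So the ring forces opposite legs to agree, and if the two pairs carry $y$ and $y'$ its value is

$$2(-1)^{y\vee y'}=2\,i^{y}\,i^{y'}\,i^{y\oplus y'}.\tag{2}$$

The ring lets two wires cross at the price of a sign. Decohering its legs takes the squared modulus of (2), which erases the sign. A coherent face inside a classical planar model can therefore act as an overpass.

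## 4 The Cost of Partial Decoherence

**Definition 2.** For a pattern $D$ on $G$, set
$$\rho=\dim\mathcal C(G-D),\qquad \rho^*=\dim\mathcal C(G)-\rho,\qquad \kappa(D)=\min(\rho,\rho^*).$$

A BM has $\rho^*=0$ and a UGM has $\rho=0$. The number $\kappa$ can be small even when both kinds of edge are plentiful. For example, one coherent cycle of any length gives $\rho=1$.

**Theorem 1.** *In any parity machine, $W_D(x)$ can be computed in time $2^{\kappa(D)}$ times a polynomial in the input size.*

The proof is in Appendix A. Fixing the difference $z+z'$ in (1) leaves a network covered by Fact 1, and there are $2^\rho$ possible differences. The Fourier transform of this sum has $2^{\rho^*}$ terms, each again covered by Fact 1.

Our main result is a converse on the periodic honeycomb lattice $H_L$, for $L\ge3$. This graph has $n=2L^2$ nodes $p_u,q_u$, with $u\in\mathbb Z_L^2$. The node $q_u$ is joined to $p_u$, $p_{u+(1,0)}$ and $p_{u+(0,1)}$.

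**Theorem 2.** *There are a constant $C$ and a polynomial-time oracle algorithm with the following property. Given $H_L$, any pattern $D$ on it, and a graph $J$ on $m\ge2$ vertices with $\kappa(D)\ge Cm^{16}$, the algorithm counts the cuts of $J$ of every size. Each query asks for $P(X=1)$ in a parity machine on $(H_L,D)$ whose only nontrivial visible variable is a bit $X$.*

Appendix B contains the proof. Interpolation lets us give unrelated weights to the two layers $z$ and $z'$. The first layer draws $m$ closed wires, one per vertex of $J$, and the second makes them interact. There are two cases. If the pattern leaves a large square coherent, we place both layers there and couple them through distant decohered edges. Otherwise decohered edges occur near every point, and we use them to turn coherent cycles into pairwise interactions.

**Corollary 1.** *Let $D_L$ be patterns on $H_L$, constructible in time polynomial in $L$. Inference in parity machines on $(H_L,D_L)$*

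1. *takes polynomial time if $\kappa=O(\log n)$, and quasipolynomial time if $\kappa=(\log n)^{O(1)}$;*
2. *has no quasipolynomial algorithm if $\kappa=(\log n)^{\omega(1)}$, assuming ETH;*
3. *is #P-hard if $\kappa=n^{\Omega(1)}$.*

For random patterns, the two ends tolerate very different amounts of change. About $n^{5/6}$ random edges of the UGM can be made coherent, while only about $\log n$ random edges of the BM can be decohered before our algorithms become superpolynomial.

**Corollary 2.** *Decohere each edge of $H_L$ independently with probability $p=p(n)$, and fix $\varepsilon>0$. With probability tending to 1:*

1. *if $p=O(\log n/n)$ or $1-p=O((\log n/n)^{1/6})$, then $\kappa=O(\log n)$;*
2. *if $n^{-1+\varepsilon}\le p\le1-n^{-1/6+\varepsilon}$, then $\kappa=\Omega(n^\varepsilon)$, so Theorem 2 applies with $m=n^{\Omega(1)}$.*

Finally, neither algorithm can be made subexponential in its own parameter.

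**Theorem 3.** *Assuming ETH, inference in parity machines on honeycomb lattices cannot be done in time $2^{o(\rho)}$ times a polynomial, nor in time $2^{o(\rho^*)}$ times a polynomial.*

## 5 Conclusion

A hybrid of two exactly solvable models need not be solvable. For parity machines on the honeycomb lattice, tractability requires that almost all independent cycles stay coherent or that almost none do. The shapes and positions of the coherent regions cannot compensate.

The results have limits. The exponent $1/16$ is not optimized, and we do not decide polynomial versus quasipolynomial time for every pattern with polylogarithmic $\kappa$. The reduction uses complex amplitudes and exact answers, so it does not address approximate inference. Theorem 2 also cannot hold on all planar graphs, since $\kappa$ can be large at small treewidth. A classification there would have to combine $\kappa$ with tree decompositions, and we leave this open.

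## A Proof of Theorem 1

Fix $x$. If $A_x(z)$ and $A_x(z')$ are both nonzero, then $z$ and $z'$ have the same parity at every node, so $c=z+z'$ lies in $\mathcal C(G)$. The condition $z|_D=z'|_D$ says that $c\in\mathcal C(G-D)$. Hence

$$W_D(x)=\sum_{c\in\mathcal C(G-D)}\ \sum_z A_x(z)\overline{A_x(z+c)}.\tag{3}$$

For fixed $c$, the inner sum is a network on $G$. Its core at $v$ is the element-wise product of the original core with a shifted conjugate, and so is a parity tensor. Fact 1 evaluates each of these $2^\rho$ networks.

The functionals $c\mapsto c_e$ on $\mathcal C(G)$, for $e\in D$, have common kernel $\mathcal C(G-D)$. Choose a basis of their span, indexed by $D_0\subseteq D$, so that $|D_0|=\rho^*$. An element of $\mathcal C(G)$ vanishes on $D$ exactly when it vanishes on $D_0$. Writing this condition as an average of characters gives

$$W_D(x)=2^{-\rho^*}\sum_{\sigma\subseteq D_0}\Big|\sum_z(-1)^{|\sigma\cap z|}A_x(z)\Big|^2.\tag{4}$$

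The signs can be absorbed into the cores, so Fact 1 evaluates each of these $2^{\rho^*}$ terms. We use whichever of (3) and (4) is shorter. ∎

## B Proof of Theorem 2

### B.1 Separating the Two Layers

For $\alpha,\beta\in\mathbb Q(i)^E$, define
$$Z(\alpha,\beta)=\sum_{\substack{z,z'\in\mathcal C(H_L)\\ z|_D=z'|_D}}\alpha^z\beta^{z'}.$$
Assign each edge to one of its endpoints. Let the core at $v$ be the indicator of even parity, multiplied by the weights $w_e$ of the occupied edges assigned to $v$. Then (1) equals $Z(w,\bar w)$.

**Lemma 1.** *The oracle in Theorem 2 computes any $Z(\alpha,\beta)$ in polynomial time.*

*Proof.* Suppose first that $\beta=\bar\alpha$ and all $|\alpha_e|\le1/(4|E|)$. Then $|Z-1|\le e^{1/2}-1<1$, and this remains true when some weights are set to zero. Let the visible bit switch one edge weight between its given value and zero. Its odds give the ratio of two nonzero values of $Z$. Switching off the edges in turn telescopes to $Z(0,0)=1$.

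For general $\alpha,\beta$, put
$$w(t)=\frac{\alpha+\bar\beta}{2}+t\,\frac{\alpha-\bar\beta}{2i},\qquad \tilde w(t)=\frac{\bar\alpha+\beta}{2}-t\,\frac{\bar\alpha-\beta}{2i}.$$
These are conjugate for real $t$, and equal $\alpha$ and $\beta$ at $t=i$. The polynomial $Z(sw(t),s\tilde w(t))$ has degree at most $2|E|$ in each variable. The first paragraph evaluates it at $t=0,\dots,2|E|$ and at $2|E|+1$ sufficiently small positive rationals $s$, of polynomial bit length. Interpolate and set $(s,t)=(1,i)$. ∎

Set $k=\binom m2$. Given nonzero $\lambda_{ab}\in\mathbb Q(i)$, we will construct $\alpha,\beta$ such that

$$Z(\alpha,\beta)=2^N\sum_{y\in\{0,1\}^m}\ \prod_{a<b}\big(i^{n_{ab}}\lambda_{ab}\big)^{y_a\oplus y_b},\tag{5}$$

where the integers $N,n_{ab}$ are known and independent of $\lambda$. This suffices. Choose $i^{n_{ab}}\lambda_{ab}$ to be $2^{m+1}$ on edges of $J$ and 1 otherwise. The digits of the sum in base $2^{m+1}$ then count the vertex subsets giving each cut size.

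### B.2 Wires and Routing

Call the edges $p_uq_u$ *bars* and the other edges *links*. Contracting the bars gives the square grid on $\mathbb Z_L^2$. The west and south links at $u$ meet $p_u$, and the east and north links meet $q_u$.

Every even subgraph of the grid lifts uniquely to an element of $\mathcal C(H_L)$. Grid paths lift to paths, and a path going straight through $u$ uses its bar. We specify weights on links, with unused links receiving 0. Unless stated otherwise, a bar receives 1 if both its ends meet links of nonzero weight, and 0 if not. Lifting then preserves weights.

A *box* is a grid square of side $40k$, with $8k$ vertical *tracks* in columns $4,8,\dots,32k$. The first $4k$ tracks begin at *ports* on the top side. The others form $k$ consecutive groups of four. Each group begins at a *junction*, the vertex at depth 2 on its second track. The south link of the junction starts that track. Its west and east links run along depth 2 to the first and third tracks. Its north link rises to depth 1 and runs to the fourth.

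**Lemma 2.** *The tracks can be joined by wires according to any partial matching, so that each wire carries a single bit, and each crossing of wires carrying $y,y'$ contributes the factor $2i^{y\oplus y'}$.*

*Proof.* Run the $j$th pair of tracks down to depth $4j$ and join them horizontally, using weight 1. Wires meet only in transversal crossings, which are at distance at least 4 from one another. At each crossing, remove the central vertex and add the surrounding eight-cycle. Give weight $i$ to one link of each quarter and weight 1 to the other. This is a subdivided ring, so (2) applies. Cancel the factors $i^y$ and $i^{y'}$ by multiplying one link weight on each wire by $-i$. ∎

A *station* of radius $r\ge1$ is a square $u+[-r,r]^2$, and its four *exits* are the midpoints of its sides. Put $\ell=2k(2r+1)+4k$. The *halo* of a station or box is that square enlarged by $\ell$ on every side.

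**Lemma 3.** *There is $R(r)=O(rk^2)$ with the following property whenever $L\ge R(r)$. Take at most $2k$ stations of radius $r$ with disjoint halos, and choose $4k$ of their exits. Inside any square of side $R(r)$ there is a box, disjoint from the stations, whose ports can be joined to these exits by vertex-disjoint paths. The interiors of the paths avoid the box and the stations.*

*Proof.* Take $R(r)=(2k+1)(40k+2\ell)+2k(2r+2\ell+1)$. In each coordinate, the station halos leave at most $2k+1$ gaps in the given square, and one gap has length at least $40k+2\ell$. Place the box so that its halo shares no row or column with a station halo.

Delete the stations and the box. We apply Menger's theorem to the outer neighbors of the chosen exits and of the ports. Let $Y$ be a set of fewer than $4k$ remaining vertices. Extend a straight ray of $\ell$ vertices outward from each chosen exit and each port. The rays are disjoint, so some exit ray and some port ray avoid $Y$.

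Call a full row or column *clear* if it avoids $Y$, the stations and the box. Each of our two rays meets $\ell$ perpendicular lines. None of these lines meets the box, at most $2k(2r+1)$ meet a station, and fewer than $4k$ meet $Y$. So each ray meets a clear line. There are also a clear row and a clear column passing through the halo of the box. The union of the clear lines is therefore connected, and $Y$ does not separate the two sets. ∎

An *ear* is a path outside the box joining two ports. We will construct $2k$ ears, node-disjoint in $H_L$ and labeled by ordered pairs $(a,b)$ of distinct vertices of $J$.

In both cases below the first layer is the same. Give the ears $\alpha$-weight 1, and use Lemma 2 to string the ears $(a,\cdot)$ into one closed wire for each $a$. Summing over the interior of the box forces all these ears to carry one bit $y_a$. It also contributes the known crossing factors $2i^{y_a\oplus y_b}$.

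### B.3 Preparing the Pattern

The graph $G-D$, with $G=H_L$, contains $\Omega(\rho/\log\rho)$ node-disjoint cycles. To find them, repeatedly prune nodes of degree at most 1 and suppress nodes of degree 2. Each remaining component is a cycle or a cubic multigraph on at most $2\rho$ nodes. In the latter, breadth-first search finds a cycle of length $O(\log\rho)$. Deleting the edges of the cycle found lowers the dimension of the cycle space by $O(\log\rho)$, and we repeat. At maximum degree 3, edge-disjoint cycles are node-disjoint.

The automorphisms of $H_L$ permute its three edge directions transitively. Indeed, any affine map $t\mapsto Mt+t_0$ permuting $(0,0),(1,0),(0,1)$ gives the automorphism $q_u\mapsto q_{Mu}$, $p_u\mapsto p_{Mu+t_0}$. We may thus assume that at least a third of our cycles contain a bar.

Note also that $|D|\ge\rho^*\ge Cm^{16}$ and $L^2+1=\dim\mathcal C(H_L)\ge Cm^{16}$. Put $R=R(1)=O(k^2)$. For large $C$ we have $L\ge R(4R)$, since $R(4R)=O(m^8)$.

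### B.4 Patterns with a Large Coherent Square

Suppose some grid square of side $R$ has no bar or link in $D$.

Greedily choose $2k$ decohered edges, each the bar or a link at the center of a station of radius 1, with disjoint halos. Each choice excludes $O(k^2)$ edges, so $D$ is large enough. In each station, one of the two straight paths between opposite exits contains the chosen edge in its lift. Lemma 3 extends these paths to $2k$ ears attached to a box inside the coherent square. Label them arbitrarily and define $\alpha$ as above.

For $\beta$, again give the ears weight 1. Assign one junction to each pair $a<b$. By Lemma 2, wire the two ends of ear $(a,b)$ to its west and east links, and those of ear $(b,a)$ to its south and north links. The bar of the junction then carries the sum modulo 2 of the two ear bits. Give this bar weight $\lambda_{ab}$.

Both layers are supported on the box and the ears. The box is coherent and every ear contains a decohered edge. Hence $z|_D=z'|_D$ holds exactly when the layers agree on every ear. The first layer forces ear $(a,b)$ to carry $y_a$, the junctions contribute $\lambda_{ab}^{y_a\oplus y_b}$, and every crossing in either layer contributes some $2i^{y_a\oplus y_b}$. This proves (5).

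### B.5 Patterns without a Large Coherent Square

Now suppose every square of side $R$ contains a decohered bar or link. Use stations of radius $r=4R$, so that $\ell=O(k^3)$.

**Choosing stations.** On each cycle $\gamma_j$ from B.3 that contains a bar, choose one bar, at $u_j$. Say that $j$ *sees* $j'\ne j$ if $\gamma_{j'}$ comes within grid distance $2(r+\ell)$ of $u_j$ in the maximum norm. The cycles are disjoint, so each index sees $O(k^6)$ others. Every subgraph of the resulting conflict graph has average degree $O(k^6)$. Greedy selection therefore finds $k$ indices without conflicts from $O(k^7)=O(m^{14})$ cycles, and we have that many when $C$ is large. The stations at these $u_j$ have disjoint halos, and no selected cycle enters another's station.

**Building arms.** In each station we join the center to the four exits by *arms*, each containing a decohered edge. Put the center at the origin. For the east arm, take a decohered edge in $[2R,3R-1]\times[1,R]$. It lies in the lift of a straight two-link path through some vertex $(s,t)$ of that square.

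- If that path is horizontal, leave the axis at column $s-1$, rise to row $t$, and return along column $s+1$.
- If it is vertical, leave at column $s$, rise to row $t+1$, and return along column $s+1$.

Away from the center this arm stays in the open east sector between the diagonals. The same construction in the other three directions therefore gives arms meeting only at the center.

Extend the arms to a box by Lemma 3, and assign the stations to the pairs $a<b$. Give each central bar $pq$ the $\alpha$-weight 0. The west and south arms form ear $(a,b)$ through $p$, and the east and north arms form ear $(b,a)$ through $q$. Complete $\alpha$ as in B.2.

**Rerouting cycles.** Fix a station and its cycle $\gamma$. The *stem* of an arm is its initial coherent part, ending at the near endpoint of its first decohered edge. Let $T_p$ be the union of the two stems at $p$, and define $T_q$ likewise.

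The coherent path $\gamma-pq$ contains a subpath $\pi$ from $T_p$ to $T_q$ whose interior avoids both. This subpath does not begin at $p$, since every coherent link at $p$ belongs to $T_p$. So it begins on exactly one of the two stems. Let $e$ be the first link of that stem, and define $e'$ at $q$ in the same way. The path $\pi$, parts of these two stems, and the bar form a coherent cycle through $e$, $pq$ and $e'$.

Let $G'$ consist of the support of $\alpha$, the $k$ central bars, and the $k$ paths $\pi$. We claim that every $c\in\mathcal C(G'-D)$ satisfies

$$c_e=c_{pq}=c_{e'}\quad\text{at each station.}\tag{6}$$

Consider the stem at $p$ that does not contain $e$. Its nodes other than $p$ have degree 2 in $G'$, because its own $\pi$, all other paths $\pi$, and all other wires avoid them. This stem ends at a decohered edge, so $c$ vanishes along it and on the first link of its arm. Parity at $p$ gives $c_e=c_{pq}$. The argument at $q$ is the same, which proves (6).

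Each rerouted cycle contains its own central bar and no other. The linear map recording $c$ on the $k$ central bars is therefore onto $\mathbb F_2^k$.

**The second layer.** Set $\beta=0$ outside $G'$ and $\beta=1$ on all of $G'$, except that $\beta_e=0$ and $\beta_{e'}=\lambda_{ab}$ at station $\{a,b\}$. Let $z\in\mathcal C(H_L)$ have $\alpha^z\neq0$. Only vectors $z'=z+c$ with $c\in\mathcal C(G'-D)$ can contribute. By (6) and surjectivity, with $h=\dim\mathcal C(G'-D)$,

$$\sum_c\beta^{z+c}=2^{h-k}\prod_{a<b}\ \sum_{t\in\{0,1\}}0^{\,z_e\oplus t}\,\lambda_{ab}^{\,z_{e'}\oplus t}=2^{h-k}\prod_{a<b}\lambda_{ab}^{\,z_e\oplus z_{e'}}.\tag{7}$$

This depends on $z$ only through the ear bits. Summing the first layer over the box sets $z_e=y_a$ and $z_{e'}=y_b$, and gives (5).

All choices above are made by greedy selection, maximum flow or linear algebra, so the reduction runs in polynomial time. ∎

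## C Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The first item is Theorem 1. For the others, given $J$, find the first $L$ with $\kappa(D_L)\ge Cm^{16}$ and apply Theorem 2. In the third item $L=m^{O(1)}$, and counting maximum cuts is #P-hard. In the second, $L\le2^{m^{o(1)}}$. A quasipolynomial algorithm would then solve maximum cut in time $2^{m^{o(1)}}$, contradicting ETH. ∎

*Proof of Corollary 2.* If $p=O(\log n/n)$, a Chernoff bound gives $\rho^*\le|D|=O(\log n)$.

Suppose $1-p=O((\log n/n)^{1/6})$. The number of coherent cycles bounds $\rho$. The lattice is bipartite of girth 6 and has $O(n2^j)$ cycles of length $j$. The expected number of coherent cycles longer than 6 is thus $O(n(1-p)^8)=o(1)$. The $O(n)$ six-cycles split into a bounded number of edge-disjoint families. Chernoff bounds leave $O(\log n)$ coherent cycles in each.

For the second item, fix $\Omega(n)$ edge-disjoint hexagons. Those avoiding $D$ are independent in $\mathcal C(H_L-D)$. Those meeting $D$ are independent modulo that space. The two counts therefore bound $\rho$ and $\rho^*$ from below. They are binomial with means $\Omega(n(1-p)^6)$ and $\Omega(np)$, so both are $\Omega(n^\varepsilon)$ with probability tending to 1. ∎

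## D Proof of Theorem 3

Let $J$ have $k$ edges and no isolated vertices. We repeat the construction with ears $(a,b)$ only for edges of $J$. Since we may now choose the pattern, we draw everything in a disc in $H_L$, with $L=O(k)$.

To make $\rho^*\le2k$, join the ports in consecutive pairs by short ears just above the box. Let $D$ contain one link of each ear, and use the weights of B.4.

To make $\rho=k$, leave one hexagonal face through each junction bar coherent, and decohere everything else. Give the junction bars $\alpha$-weight 0. The west–south and east–north passages through each junction now play the role of ears. Let $G'$ be the support of $\alpha$ together with the $k$ faces, and let $e,e'$ be the edges of each face adjacent to its junction bar. The faces are disjoint, so (6) and (7) hold.

It remains to cancel the crossing factors for non-edges $\{a,b\}$, which have no parameter $\lambda_{ab}$. Two closed curves in a disc cross an even number of times. All crossings in either layer are rings, except at the junctions of B.4, which involve only partner ears and hence edges of $J$. So $n_{ab}$ is even for a non-edge, and
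$$i^{n_{ab}(y_a\oplus y_b)}=(-1)^{(n_{ab}/2)(y_a+y_b)}.$$
Signs on one link of each closed wire in the first layer cancel these factors.

By Lemma 1, polynomially many inference queries of size polynomial in $k$ now solve maximum cut on $J$. Either running time in the statement would give a $2^{o(k)}$ algorithm, contradicting ETH. ∎
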